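# Polynomial Time Exact Algorithms for Randomly Perturbed Dense Instances of NP-Hard Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Karger and Karpinski showed that *smooth* integer programs of degree $d$, which express dense instances of many NP-hard problems, can be solved in time $n^{O(1/\epsilon^2)}$ up to an error of $\epsilon n^d$ in the objective and the constraints. We show that after a small random perturbation these programs can be solved *exactly*. Take any smooth program with a fixed number of constraints, each one-sided or with bounds at least $n^{d-1}\log^2 n$ apart. Add Gaussian noise of any fixed relative size $\sigma$ to the linear coefficients of the objective and the constraints, and leave the nonlinear coefficients worst-case. With high probability, our randomized algorithm finds an exactly feasible, exactly optimum solution of the perturbed program in time $n^{O(1/\sigma^2)}$. It also computes the entire Pareto set of any fixed number of polynomials perturbed in this way. The main idea is to apply exhaustive sampling repeatedly, each time to the *mistakes* of the previous guess. The same method lists all Nash equilibria of dense two-action polymatrix games with random payoff shocks.

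## 1 Introduction

There are two standard ways to relax an NP-hard optimization problem. We may accept an answer that is slightly wrong, which leads to approximation algorithms. Or we may insist on the right answer for an input that is slightly random, which leads to smoothed analysis [ST04].

For *dense* instances the first approach has been very successful. Arora, Karger and Karpinski [AKK99] wrote such instances as integer programs whose objective and constraints are "smooth" polynomials of degree $d$. They solved all such programs to within an additive error $\epsilon n^d$, obtaining polynomial time approximation schemes (PTASs) for dense MAX-CUT, MAX-3-SAT and many other problems. Almost all of their error comes from one step, in which the optimum is extrapolated from a small sample. In their conclusion they raised the possibility of removing this error. On worst-case inputs that cannot be done, since the dense problems are still NP-hard.

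The second approach has seemed closed to these problems. Smoothed analysis of exact optimization works for knapsack-like problems, which have pseudopolynomial algorithms [BV06, RV07]. Dense quadratic programs are strongly NP-hard even without constraints.

This paper shows that the sampling error can be removed completely once the *linear* coefficients are perturbed by an arbitrarily small constant fraction of their allowed size. The perturbation changes the polynomials by no more than the error that the PTAS already tolerates, and it does not depend on the instance. For a fixed number of constraints, none of them close to an equality, we then find the true optimum. The exponent of the running time is of the same order as that of the PTAS.

Throughout, all parameters other than the number of variables $n$ are fixed, and $n$ is sufficiently large in terms of them. An algorithm succeeds *with high probability* if, for all perturbations outside a set of probability $1/n$, it is correct with probability at least $1-2^{-n}$ over its own coins. Running times count arithmetic operations, comparisons and tosses of biased coins. The noise level $\sigma$ lies in $(0,1]$, and the constant in the exponent of $n^{O(1/\sigma^2)}$ does not depend on $\sigma$. Logarithms are natural.

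### 1.1 Problems Covered

We begin with some concrete cases. Graphs have arbitrary weights in $[-1,1]$ on all pairs of vertices. The numbers $\theta_1,\dots,\theta_n$ are independent and uniform in $[-\sigma,\sigma]$.

**DENSE-$k$-SUBGRAPH**, $k=\Omega(n)$: Find $k$ vertices spanning the largest weight. The weight of the pair $\{i,j\}$ is perturbed by $\theta_i+\theta_j$.

**MAX-DICUT:** Find a directed cut of the largest weight. The weight of the arc $(i,j)$ is perturbed by $\theta_i-\theta_j$.

**MAX-CUT, BISECTION, SEPARATOR:** Find a largest cut, a smallest cut with equal sides, or a smallest cut with both sides of size at least $n/3$. Vertex $i$ adds $\theta_i n$ to the objective when it is on the right side.

**MAX-$d$-SAT:** Satisfy as many as possible of a set of distinct clauses of size $d$. Variable $i$ adds $\theta_i n^{d-1}$ to the objective when it is true.

When the optimum is $\Omega(n^2)$, or $\Omega(n^d)$ in the last case, these perturbations change it by a factor $1\pm O(\sigma)$.

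**Theorem 1.1.** *For every starting instance, each of these perturbed problems can be solved exactly, with high probability, in time $n^{O(1/\sigma^2)}$.*

The method does not need an objective function. In a *dense two-action polymatrix game*, player $i$ picks $x_i\in\{0,1\}$. Her payoff from action 1 minus her payoff from action 0 is
$$\frac1n\sum_{j\ne i}a_{ij}x_j+h_i,\qquad |a_{ij}|\le1 .$$
The matrix $(a_{ij})$ is arbitrary and need not be symmetric.

**Theorem 1.2.** *If the $h_i$ are independent with densities at most $1/\sigma$, then with high probability all Nash equilibria of the game, pure and mixed, can be listed in time $n^{O(1/\sigma^2)}$.*

### 1.2 Methods

Exhaustive sampling guesses the optimum on a few random variables, estimates the marginal value of every variable, and sets each variable accordingly. It errs on the variables whose marginal value is nearly zero.

Our first idea is to repeat the process on the errors. If the current guess has $m$ mistakes, a constant-size sample *of the mistakes* estimates the marginal values to an accuracy proportional to $m$. When the marginal values are spread out, this leaves at most $m/2$ mistakes. Each round needs a constant number of guessed bits, so $\log n$ rounds take polynomial time.

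We must show that the marginal values are spread out at the optimum, although the optimum depends on the noise. For this we use the algorithm itself as a counting tool, on an instance from which part of the noise has been erased.

Constraints need a second idea, because a constrained optimum need not be a local optimum of any Lagrangian. We prove a dichotomy for approximate local optima of Lagrangians. If such a point has few nearly indifferent variables, it is easy to guess. If it has many, they can be used to cancel the error of rounding a linear program. Linear programming duality then places every constrained optimum next to a point of the first kind.

### 1.3 Perturbed Smooth Integer Programs

**Definition 1.3** ([AKK99]). A polynomial of degree at most $d$ in $n$ variables is *$c$-smooth* if each coefficient of a monomial of degree $j$ has absolute value at most $cn^{d-j}$.

**Definition 1.4.** The *$\sigma$-perturbation* of such a polynomial $p$ is
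$$\tilde p(x)=p(x)+\sigma n^{d-1}\sum_i h_ix_i,$$
where the $h_i$ are independent standard Gaussians. Different polynomials are perturbed independently.

The following is our main result.

**Theorem 1.5.** *Fix $c,d,K$ and $\sigma$. Let $\tilde p_0,\dots,\tilde p_K$ be the $\sigma$-perturbations of arbitrary $c$-smooth polynomials of degree $d$. Consider the program*
$$\begin{array}{ll}\text{maximize}&\tilde p_0(x)\\ \text{subject to}& l_j\le\tilde p_j(x)\le u_j\quad(j=1,\dots,K),\qquad x\in\{0,1\}^n,\end{array}$$
*where each constraint is one-sided or has $u_j-l_j\ge n^{d-1}\log^2n$. There is a randomized algorithm running in time $n^{O(1/\sigma^2)}$ that, with high probability, finds an optimum solution or correctly reports infeasibility. The bounds $l_j,u_j$ may be chosen after the perturbation is known.*

*Remark.* With probability $1-e^{-\Omega(n)}$ we have $|\tilde p_j-p_j|\le\sigma n^d$ on the whole cube. So we may perturb a worst-case program ourselves, widen its constraints by $\sigma n^d$, and solve the result exactly. For fixed $K$ this recovers the additive guarantee $\epsilon n^d$ of [AKK99], with $\epsilon=2\sigma$.

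A point is *Pareto optimal* for several objectives if no other point is at least as good in all of them and better in one.

**Theorem 1.6.** *Fix $c,d,r$ and $\sigma$. With high probability, the $\sigma$-perturbations of any $r$ polynomials of degree $d$ and smoothness $c$ have $n^{O(1/\sigma^2)}$ Pareto optimal points in $\{0,1\}^n$, and these can all be listed in time $n^{O(1/\sigma^2)}$.*

In particular we can exactly maximize any efficiently computable nondecreasing function of the perturbed polynomials, such as their minimum.

### 1.4 Related Work

Exhaustive sampling is due to [AKK99] and Fernandez de la Vega [FdlV96]. Later schemes are faster and use smaller samples [FK96, GGR98, AFKK03, MS08]. Some of them extrapolate from samples in several stages [GGR98, MS08]. The optimal sample size for estimating the value was found recently [BK26, BW26], and [BCCF26] gives quasi-polynomial schemes for polynomials on other domains. All of these algorithms are approximate.

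The closest exact algorithm is that of Bilu, Daniely, Linial and Saks [BDLS13]. They use one round of sampling to solve dense MAX-CUT when every vertex prefers its side of the optimum by a constant fraction of its degree. Perturbation does not provide such a margin: it leaves variables close to indifference at all scales. Angel, Bubeck, Peres and Wei [ABPW17] find *one local* optimum of MAX-CUT on the complete graph in smoothed polynomial time.

For linear objectives and constraints, Beier, Röglin and Vöcking [BV06, RV07] show that smoothed running time polynomial in $n$ and $1/\sigma$ corresponds to pseudopolynomial solvability. We do not achieve that dependence on $\sigma$, and Section 6 shows that it is impossible for $d=2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The smoothed *number* of Pareto optima is bounded in [RT09, MO12, BR15]. The last of these papers covers polynomials whose monomials are all perturbed. Such bounds do not give a way to find even one Pareto optimum of a nonlinear program.

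Random *linear* integer programs with a fixed number of constraints are solved in [DF89, DDM21, BDHT23]. From this line of work we take the idea of repairing a rounded LP solution with variables of small reduced cost. Lemma 4.1 adapts the volume argument for random subset sums of [L98, dC+23]. Bounding the number of solutions by the probability that an algorithm outputs each one is familiar from [K93] and is also used in [BDLS13]. Conditioning on a given point being a solution is the planting method of [AC08].

### 1.5 Organization

Section 2 explains the basic sampling step. Section 3 iterates it to list all approximate local optima. Section 4 handles constraints and proves Theorems 1.5 and 1.6. Section 5 proves Theorems 1.1 and 1.2. Section 6 shows that several weaker perturbations leave the problem NP-hard.

## 2 Overview of the Technique

### 2.1 Marginal Values

On $\{0,1\}^n$ we may replace every polynomial by its multilinear form, and we always do so. For $T\subseteq[n]$, let $\partial_T$ denote the mixed partial derivative in the variables of $T$. Call a multilinear polynomial $q$ *$\Lambda$-flat* if
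$$|\partial_Tq(x)|\le\Lambda n^{-|T|}\qquad\text{for all }T\subseteq[n],\ x\in[0,1]^n .$$
In particular $|q|\le\Lambda$ on the cube, and changing one variable changes $q$ by at most $\Lambda/n$.

**Lemma 2.1.** *If $p$ is $c$-smooth of degree $d$, then each $\partial_ip/n^{d-1}$ is $e2^dc$-flat.*

*Proof.* At most $\binom d{|S|}\le2^d$ monomials collapse to $\prod_{i\in S}x_i$, so its coefficient is at most $2^dcn^{d-|S|}$ in absolute value. Hence
$$|\partial_Tp|\le\sum_j\binom nj2^dcn^{d-|T|-j}\le e2^dcn^{d-|T|}.\qquad\square$$

### 2.2 Sampling the Mistakes

Let $x$ be the point we seek and $y$ our current guess. Suppose we learn a random $\rho$ fraction of the places where they differ. We correct $y$ in those places, exaggerating each correction by a factor $1/\rho$. The resulting vector may lie outside the cube, but flat polynomials take nearly the right values there.

**Lemma 2.2 (Sampling Lemma).** *Let $q$ be $\Lambda$-flat, let $x,y\in\{0,1\}^n$ differ exactly on $D$, and let $1/n\le\rho\le1$. Let $R$ contain each index independently with probability $\rho$. Put $\hat x_i=y_i+(1-2y_i)/\rho$ for $i\in R\cap D$, and $\hat x_i=y_i$ otherwise. Then*
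$$\mathbf E\,(q(\hat x)-q(x))^2\le\frac{2\Lambda^2|D|}{\rho n^2}.$$

*Proof.* The differences $\hat x_i-x_i$ vanish outside $D$. On $D$ they are independent, with mean $0$ and variance at most $1/\rho$. So the terms of the expansion
$$q(\hat x)-q(x)=\sum_{\emptyset\ne T\subseteq D}\partial_Tq(x)\prod_{i\in T}(\hat x_i-x_i)$$
are orthogonal. With $u=|D|/(\rho n^2)\le1$, the second moment is at most $\Lambda^2\sum_{j\ge1}u^j/j!\le2\Lambda^2u$. □

### 2.3 Why the Mistakes Halve

Here is the informal calculation that Section 3 makes rigorous. Scale the objective so that the noise has density at most 1. The marginal values are then $\Lambda$-flat polynomials plus noise, with $\Lambda=O(1/\sigma)$, and we expect $O(tn)$ of them to lie within $t$ of zero.

If we know the marginal values at the optimum to accuracy $t$, their signs give a guess with $O(tn)$ mistakes. Now sample at a rate $\rho$ that is a large multiple of $\Lambda^2/(tn)$. By the Sampling Lemma the accuracy improves to $t/2$. Only $O(tn)$ variables were in doubt, so only $O(\Lambda^2)$ sampled variables need to be guessed. Over all rounds we guess $O(\Lambda^2\log n)$ bits.

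## 3 Listing the Stable Points

### 3.1 Basic Definitions

A *system* is a list of functions $g_i=G_i+h_i$ for $i\in[n]$, where each $G_i$ is $\Lambda$-flat, $\Lambda\ge1$, and each $h_i$ is a real number. It need not be a gradient. A *scale* is an integer power of 2.

Fix the absolute constants $A=e^{109}$ and $B=1300A$; we make no attempt to optimize them. Let $t_0$ be the least scale that is at least $152AB\Lambda^2(\log n)/n$, and put
$$m_0=t_0n=\Theta(\Lambda^2\log n).$$

**Definition 3.1.** Let $x\in\{0,1\}^n$ and let $t$ be a scale.

- The point $x$ is *$t$-stable* if $(1-2x_i)g_i(x)\le t$ for all $i$.
- It is *$t$-regular* if, for every scale $u\ge t$, fewer than $Aun$ indices have $|g_i(x)|\le u$.
- Its *crowding* is $W(x,t)=\sum_i\min\{1,(t/|g_i(x)|)^{3/2}\}$, where a term with $g_i(x)=0$ equals 1.

When $g$ is the gradient of an objective, $t$-stability says that no single flip gains more than $t$. The crowding is a soft count of the nearly indifferent variables. Clearly $W(x,2t)\le3W(x,t)$. If $x$ is $2t$-regular, then grouping the indices by the size of $|g_i(x)|$ gives
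$$W(x,t)\le2Atn+\sum_{j\ge1}A2^{j+1}tn\cdot2^{-3j/2}\le7Atn.\tag{1}$$

### 3.2 The Guessing Procedure

The procedure in Figure 1 keeps an estimate $w$ of the vector $g(x)$ at an unknown stable point $x$. The number $\pi_i$ measures its doubt about variable $i$.

> **Algorithm** `Guess`$(g,t)$
>
> **Input:** a system $g$ and a scale $t$ with $t_0\le t\le1/2$.
> **Output:** a point of $\{0,1\}^n$.
>
> Set $w\leftarrow0$. For $\tau=1,\frac12,\frac14,\dots,t$:
>
> 1. Let $y_i=1$ if $w_i>0$ and $y_i=0$ otherwise. Let $\pi_i=1/(2+(w_i/\tau)^2)$.
> 2. If $\tau=t$, flip each $y_i$ independently with probability $\pi_i$ and return the result.
> 3. Let $\rho=B\Lambda^2/(\tau n)$. Put each index in $R$ independently with probability $\rho$.
> 4. *Mark* each $i\in R$ independently with probability $\pi_i$.
> 5. Let $\hat x_i=y_i+(1-2y_i)/\rho$ if $i$ is marked, and $\hat x_i=y_i$ otherwise. Set $w\leftarrow g(\hat x)$.

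*Figure 1: Iterated exhaustive sampling.*

Note that $1/n\le\rho\le1$ in every round. Given a target $x$, define the *loss* of index $i$ to be
$$\ell_i=\begin{cases}-\log\pi_i&\text{if }y_i\ne x_i,\\-\log(1-\pi_i)&\text{if }y_i=x_i.\end{cases}$$

**Lemma 3.2.** *Let $x$ be $\tau$-stable. Let $w$ be a random vector with $\mathbf E(w_i-g_i(x))^2\le\tau^2$ for all $i$, and compute $y$ and $\pi$ as in Step 1. Then $\mathbf E\sum_i\ell_i\le15W(x,\tau)$.*

*Proof.* Fix $i$ and write $a=g_i(x)/\tau$, $z=w_i/\tau$ and $\delta=|z-a|$. Then $\mathbf E\delta^2\le1$, and always $\ell_i\le\log(2+z^2)$. We show that $\mathbf E\ell_i\le15\min\{1,|a|^{-3/2}\}$.

If $|a|\le2$, then $\mathbf Ez^2\le9$. By concavity $\mathbf E\ell_i\le\log11<3$, which suffices.

Suppose $|a|>2$. By stability, $x_i=1$ exactly when $a>0$. When $\delta\le|a|/2$ we therefore have $y_i=x_i$ and $\ell_i\le1/(1+z^2)\le4/a^2$. When $\delta>|a|/2$ we have $\delta>1$ and $|z|\le3\delta$, so
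$$\ell_i\le\log(11\delta^2)\le4\sqrt\delta\le4\delta^2(2/|a|)^{3/2}.$$
Hence $\mathbf E\ell_i\le4/a^2+4(2/|a|)^{3/2}\le15|a|^{-3/2}$. □

The next lemma holds for every system. The only randomness in it is that of the procedure.

**Lemma 3.3.** *Let $t_0\le t\le1/2$. If $x$ is $t$-stable and $2t$-regular, then `Guess`$(g,t)$ returns $x$ with probability at least*
$$\exp(-m_0-15W(x,t))\ge\exp(-106Atn).$$

*Proof.* Consider the *ideal run*, in which Step 4 marks exactly those $i\in R$ with $y_i\ne x_i$, and Step 2 flips exactly those $i$ with $y_i\neq x_i$. It returns $x$, and it is determined by the samples $R_\tau$. Let $\ell_{i,\tau}$ be its losses in round $\tau$.

We claim that $\mathbf E\sum_i\ell_{i,\tau}\le105A\tau n$ in every round. For $\tau=1$ the sum is $n\log2$. Suppose the claim holds for some $\tau>t$, and let $D$ be the set of mistakes in that round. Each mistake has loss at least $\log2$, so $\mathbf E|D|\le152A\tau n$. Apply the Sampling Lemma conditionally on the earlier samples. The next estimate satisfies
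$$\mathbf E(w_i-g_i(x))^2\le\frac{2\Lambda^2\cdot152A\tau n}{\rho n^2}=\frac{304A}{B}\tau^2\le(\tau/2)^2 .$$
By Lemma 3.2 and (1), the expected total loss in round $\tau/2$ is at most $15W(x,\tau/2)\le105A(\tau/2)n$. This proves the claim. It also shows that the expected total loss in the last round is at most $15W(x,t)$.

Given the samples, the real run makes the same choices as the ideal run with probability $e^{-L}$, where
$$L=\sum_{\tau>t}\sum_{i\in R_\tau}\ell_{i,\tau}+\sum_i\ell_{i,t}.$$
The sample $R_\tau$ is independent of the losses of round $\tau$. So each round with $\tau>t$ contributes at most $\rho\cdot105A\tau n=105AB\Lambda^2$ to $\mathbf EL$. There are at most $\log_2n$ such rounds, and thus $\mathbf EL\le m_0+15W(x,t)$. Jensen's inequality gives $\mathbf Ee^{-L}\ge e^{-\mathbf EL}$. The second bound in the lemma follows from (1). □

### 3.3 Stable Points Are Regular

A union bound over all $2^n$ points cannot prove regularity at small scales. We use Lemma 3.3 to shrink the union.

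**Lemma 3.4.** *Let the $G_i$ be fixed and let the $h_i$ be independent with densities at most 1. For each scale $t\ge t_0$, the expected number of points that are $t$-stable but not $t$-regular is at most $e^{-tn}$.*

*Proof.* Let $x$ be such a point. Let $u\ge t$ be the largest scale at which at least $Aun$ indices have $|g_i(x)|\le u$. Then $u\le1/A$. Choose a set $S$ of $k=\lceil Aun\rceil$ such indices.

Let $g^S$ be the system obtained by replacing $g_i$ with the zero function for each $i\in S$. At scales above $u$, this does not change which indices are counted in the definition of regularity of $x$. So $x$ belongs to the set $X_{S,u}$ of points that are $u$-stable and $2u$-regular for $g^S$.

The output probabilities of `Guess`$(g^S,u)$ sum to 1, so Lemma 3.3 gives $|X_{S,u}|\le e^{106k}$. Moreover, $X_{S,u}$ depends only on the $h_i$ with $i\notin S$. Given those, each of its points satisfies $|G_i(x)+h_i|\le u$ for all $i\in S$ with probability at most $(2u)^k$. The expected number of points belonging to the scale $u$ is therefore at most
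$$\binom nke^{106k}(2u)^k\le\Big(\frac{2e^{107}un}{k}\Big)^k\le\Big(\frac{2e^{107}}A\Big)^k\le e^{-Aun}.$$
Summing over the scales $u\ge t$ proves the lemma. □

### 3.4 The Listing Theorem

**Theorem 3.5.** *Under the hypotheses of Lemma 3.4, the following holds with probability at least $1-2e^{-m_0}$. For every scale $t\ge t_0$, every $t$-stable point is $t$-regular. Furthermore, $n^{O(\Lambda^2)}$ calls to `Guess` produce all $t_0$-stable points, except with probability $4^{-n}$ over the coins.*

*Proof.* Sum Lemma 3.4 over $t$. On the resulting event, Lemma 3.3 shows that `Guess`$(g,t_0)$ returns each $t_0$-stable point with probability at least $e^{-106Am_0}$. After $\lceil 3ne^{106Am_0}\rceil$ calls, the probability that some such point is missing is at most $2^ne^{-3n}\le4^{-n}$. □

## 4 Solving Smooth Integer Programs Exactly

Let $F:\{0,1\}^n\to\mathbb R^r$ consist of $r$ perturbed polynomials, each divided by $\sigma n^{d-1}$. For $r=1$ every maximizer is $t_0$-stable for the gradient of $F$, and Theorem 3.5 finds it. So assume $r\ge2$. We have
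$$\partial_iF=G_i+h_i,$$
where the $h_i$ are now independent standard Gaussian vectors in $\mathbb R^r$.

We write $\|\cdot\|$ for the Euclidean norm. By Lemma 2.1 there is a $\Lambda=O(1/\sigma)$ such that $\langle\lambda,G_i\rangle$ is $\Lambda$-flat for every unit vector $\lambda$. We may enlarge $\Lambda$, so we assume that it exceeds $r$ and one further constant depending only on $r$, specified in Section 4.4. The named constants in this section depend at most on $r$. In particular they do not depend on $\Lambda$, although the meaning of "$n$ sufficiently large" does.

Let $x\oplus D$ be $x$ with the coordinates in $D$ flipped. The effect of one flip is
$$v_i(x)=F(x\oplus\{i\})-F(x)=(1-2x_i)(G_i(x)+h_i).$$
Flipping the coordinates of $D$ one at a time shows that
$$\Big\|F(x\oplus D)-F(x)-\sum_{i\in D}v_i(x)\Big\|\le\Lambda|D|^2/n.\tag{2}$$

Fix an $n^{-2}$-net $\mathcal N$ of the unit sphere with at most $n^{3r}$ points. Each $\lambda\in\mathcal N$ defines a system $g_i^\lambda=\langle\lambda,G_i+h_i\rangle$, the gradient of the Lagrangian $\langle\lambda,F\rangle$. It satisfies the hypotheses of Lemma 3.4. Stability, regularity and crowding *for $\lambda$* refer to this system.

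Put $V=(\log n)^{2/3}$. By Gaussian tail bounds and Theorem 3.5, the following hold with probability $1-O(n^{-2})$.

- **(E1)** $\|v_i(x)\|\le V$ for all $i$ and $x$.
- **(E2)** For all $\lambda\in\mathcal N$ and all scales $t\ge t_0$, every $t$-stable point is $t$-regular.

### 4.1 Random Subset Sums

**Lemma 4.1.** *For every dimension $a\ge1$ and every $\beta>0$ there are $C_1,\beta'>0$ with the following property. Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^a$, each with density at least $\beta$ on $[-1,1]^a$, and let $N\ge C_1\log n$. Then with probability at least $1-e^{-\beta'N}$, every $u$ with $\|u\|_\infty\le\log n$ is within $\ell_\infty$-distance $1/n$ of the sum of some set of at most $C_1\log n$ of the $X_j$.*

*Proof.* Let $Q=[-\frac12,\frac12]^a$ and $\eta=1/(2n)$. We use the first half of the vectors for targets in $Q$.

Start with $U=[-\eta,\eta]^a$. Suppose the current set $U\subseteq Q$ has volume $\nu$, and let $\nu'=\min\{\nu,1-\nu\}$. For the next vector $X$, let $\Delta$ be the volume of $(U+X)\cap(Q\setminus U)$. Then $\Delta\le\nu'$. Since $Q-Q=[-1,1]^a$, Fubini's theorem gives $\mathbf E\Delta\ge\beta\nu(1-\nu)\ge\beta\nu'/2$. So with probability at least $\beta/4$ we have $\Delta\ge\beta\nu'/4$. In that case *accept* $X$ and add $(U+X)\cap Q$ to $U$.

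After $O(\log n)$ acceptances we have $1-\nu<\eta^a$, and we stop. Now every point of $Q$ is within $\eta$ of $U$, and every point of $U$ is within $\eta$ of a subset sum of the accepted vectors.

We use the second half to bring a target into $Q$. For each sign pattern, a vector has that pattern and has all its coordinates between $\frac14$ and $\frac12$ in absolute value with probability at least $\beta4^{-a}$. Suppose we have $\lceil4\log n\rceil$ such vectors for each pattern. Repeatedly subtract from $u$ an unused one whose signs agree with those of the current remainder. A coordinate outside $[-\frac12,\frac12]$ shrinks in absolute value by at least $\frac14$, and a coordinate inside stays inside. So the remainder reaches $Q$ within $\lceil4\log n\rceil$ steps.

Each of these boundedly many requirements asks for $O(\log n)$ successes among at least $\lfloor N/2\rfloor$ trials whose conditional success probability is bounded below. Chernoff's bound finishes the proof. □

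We apply the lemma with $a=r-1$. We take $\beta$ to be the least value on $[-1,1]^{r-1}$ of a Gaussian density with covariance $2I$ and mean of norm at most 1. Put $k=\lceil2C_1\log n\rceil$.

### 4.2 Types and Balance

The vectors $v_i$ may have means far from the origin. To apply Lemma 4.1 with constants that do not depend on $\Lambda$, we will pair up variables whose means nearly cancel.

Fix a finite $1/(4\Lambda)$-net $\Gamma$ inside the ball of radius $\Lambda$. Its elements are called *types*.

**Lemma 4.2.** *Independently of the noise, we can assign to each $y\in\{0,1\}^n$ a typing $(\gamma_1,\dots,\gamma_n)\in\Gamma^n$ with $\|G_i(y)-\gamma_i\|\le1/\Lambda$ for all $i$, so that only $n^{O(\sqrt n)}$ different typings occur.*

*Proof.* Apply the Sampling Lemma to each coordinate of each $G_i$, with target $y$, current guess $0$, and $\rho=n^{-1/2}$. By Markov's inequality there is an outcome $\hat x$ with $O(\sqrt n)$ nonzero entries such that $\|G_i(\hat x)-G_i(y)\|\le1/(4\Lambda)$ for all but $O(\sqrt n)$ indices. Give each exceptional index the type nearest to $G_i(y)$, and each other index the type nearest to $G_i(\hat x)$. The typing is determined by the support of $\hat x$, the exceptional indices, and their types. □

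Given $y$, let $n_\gamma$ be the number of indices of type $\gamma$. For $b\in\{0,1\}$, let $I_{\gamma,b}$ be the set of indices of type $\gamma$ with $y_i=b$. Call $\gamma$ *large* if $n_\gamma\ge n^{2/3}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $\lambda$, put $P_{\gamma,b}=\Phi((2b-1)\langle\lambda,\gamma\rangle)$. Call $y$ *balanced for $\lambda$* if
$$e^{-5}n_\gamma P_{\gamma,b}\le|I_{\gamma,b}|\le e^5n_\gamma P_{\gamma,b}$$
for all large $\gamma$ and both $b$. This property of $y$ and $\lambda$ does not involve the noise.

The logarithmic derivatives of $\varphi$ and $\Phi$ at $z$ are at most $|z|+1$ in absolute value. Hence
$$\frac{\varphi(z+\delta)}{\varphi(z)},\ \frac{\Phi(z+\delta)}{\Phi(z)}\in[e^{-4},e^4]\qquad\text{for }|z|\le\Lambda,\ |\delta|\le2/\Lambda.\tag{3}$$

**Lemma 4.3.** *With probability $1-O(n^{-2})$, for every $\lambda\in\mathcal N$ and every scale $t\le1/\Lambda$, every $t$-stable point is balanced.*

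*Proof.* Fix $\lambda$, a typing, a large type $\gamma$, and $b$. For $i$ of type $\gamma$, put $Z_i=(2b-1)\langle\lambda,\gamma+h_i\rangle$. Every $t$-stable $y$ with this typing satisfies
$$\{i:Z_i>2/\Lambda\}\subseteq I_{\gamma,b}\subseteq\{i:Z_i\ge-2/\Lambda\}.$$
The sizes of the two outer sets are binomial. By (3), their means are within a factor $e^4$ of $n_\gamma P_{\gamma,b}=\Omega(n^{2/3})$. Each is within a factor 2 of its mean except with probability $e^{-\Omega(n^{2/3})}$. There are only $n^{O(\sqrt n)}$ choices in the union bound. □

### 4.3 Crowded Points Are Flexible

Let $H\ge1$ be a constant, to be fixed in the next proof.

**Definition 4.4.** A point $y$ is *$t$-flexible for $\lambda$* if, for every $u\perp\lambda$ with $\|u\|\le rV$, there is a set $E$ of at most $k$ indices with
$$\Big\|\sum_{i\in E}v_i(y)-u\Big\|\le Hkt.$$

Put $t_1=(\log n)^{-1/4}$. For $t\ge t_1$ every point is $t$-flexible, with $E=\emptyset$.

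**Lemma 4.5 (Dichotomy).** *There are constants $H$ and $C_2$ such that the following holds with probability $1-O(n^{-2})$.*

- **(E3)** *For all $\lambda\in\mathcal N$ and all scales $t\ge t_0$, every $t$-stable point $y$ is $t$-flexible or has $W(y,t)\le C_2m_0$.*

*Proof.* Fix $\lambda$ and a scale $t\in[t_0,t_1)$. By Lemma 4.3 it suffices to consider balanced points. We bound the expected number of balanced counterexamples.

*Step 1: conditioning on stability.* Fix a balanced $y$, and let $\xi_i=\langle\lambda,v_i(y)\rangle$. The $\xi_i$ are independent Gaussians of variance 1. They are also independent of the projections of the $v_i(y)$ onto $\lambda^\perp$. For $i\in I_{\gamma,b}$, the mean of $\xi_i$ is within $1/\Lambda$ of $-(2b-1)\langle\lambda,\gamma\rangle$.

The point $y$ is $t$-stable exactly when $\xi_i\le t$ for all $i$. Write $\Pr_y$ and $\mathbf E_y$ for probability and expectation conditioned on this event. Under $\Pr_y$ the $\xi_i$ are still independent. By (3), on the interval $[-1/\Lambda,t]$ the conditional density of $\xi_i$ is within a factor $e^8$ of $\varphi(\langle\lambda,\gamma\rangle)/P_{\gamma,b}$. Balance now gives the following fact.

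> $(*)$ For each large $\gamma$ and each $b$, the sum of the conditional densities of the $\xi_i$ over $i\in I_{\gamma,b}$ is within a factor $e^{13}$ of $n_\gamma\varphi(\langle\lambda,\gamma\rangle)$ throughout $[-1/\Lambda,t]$.

Note that this estimate is the same for $b=0$ and $b=1$. Define
$$\kappa(y)=\frac1n\sum_{\gamma\text{ large}}n_\gamma\varphi(\langle\lambda,\gamma\rangle)\ \ge\ \varphi(\Lambda)/2 .$$
The types that are not large contribute only $O(n^{2/3})$ to the sum of all the conditional densities. Also $\int\min\{1,(t/|z|)^{3/2}\}\,dz=6t$. The indices with $\xi_i<-1/\Lambda$ contribute at most $n(\Lambda t)^{3/2}=o(tn)$ to the crowding. Therefore, for an absolute constant $C_3$,
$$\mathbf E_yW(y,t)\le C_3\kappa(y)tn.\tag{4}$$

*Step 2: counting stable points.* For $m\in\{m_0,2m_0,4m_0,\dots\}$, let $Y_m$ be the set of balanced $y$ with
$$m/2<\max\{m_0,\kappa(y)tn\}\le m.$$
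These sets do not depend on the noise. By (4), each $y\in Y_m$ has $\Pr_y[W(y,t)\le2C_3m]\ge1/2$.

By Lemma 3.3, at most $e^{m_0+30C_3m}$ points are $t$-stable, $t$-regular and of crowding at most $2C_3m$. By Lemma 3.4, the expected number of $t$-stable points that are not $t$-regular is at most 1. Hence, for an absolute constant $C_4$,
$$\sum_{y\in Y_m}\Pr[y\text{ is }t\text{-stable}]\le2\big(e^{m_0+30C_3m}+1\big)\le e^{C_4m}.\tag{5}$$

It remains to show that, under $\Pr_y$, each $y\in Y_m$ is a counterexample with probability at most $e^{-(C_4+1)m}$. By (5), the expected number of counterexamples is then at most $\sum_me^{-m}\le2e^{-m_0}$. This is small enough for a union bound over $\lambda$ and $t$.

*Step 3: the case $m=m_0$.* Under $\Pr_y$ the crowding is a sum of independent variables in $[0,1]$, with mean at most $C_3m_0$. So $\mathbf E_ye^{W(y,t)}\le e^{2C_3m_0}$. With $C_2=2C_3+C_4+1$, Markov's inequality gives
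$$\Pr\nolimits_y[W(y,t)>C_2m_0]\le e^{-(C_4+1)m_0}.$$

*Step 4: the case $m>m_0$.* Here $\kappa(y)tn>m/2$. Call an index *cheap* if $\xi_i\in[-Ht/2,0]$. For large $n$ this interval lies in the range of $(*)$.

Form as many disjoint pairs as possible, each consisting of a cheap index from $I_{\gamma,0}$ and a cheap index from $I_{\gamma,1}$ for the same large $\gamma$. The number $N$ of pairs is the minimum, over all functions $b(\cdot)$, of the number of cheap indices in $\bigcup_{\gamma\text{ large}}I_{\gamma,b(\gamma)}$. By $(*)$, each of these at most $2^{|\Gamma|}$ numbers is a sum of independent indicators with mean at least $e^{-13}Hm/4$. Chernoff's bound gives
$$\Pr\nolimits_y[N<e^{-13}Hm/8]\le2^{|\Gamma|}\exp(-e^{-13}Hm/32).$$

Now condition on all the $\xi_i$, which determine the pairs, and suppose $N\ge e^{-13}Hm/8$. For each pair $(i,j)$, project $v_i(y)+v_j(y)$ onto $\lambda^\perp$. The projections are independent Gaussians with covariance $2I$. Their means have norm at most $\|G_i(y)-G_j(y)\|\le2/\Lambda\le1$.

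If $H$ is large then $N\ge C_1\log n$, and Lemma 4.1 applies in an orthonormal basis of $\lambda^\perp$. Note that $rV\le\log n$. So, except with probability $e^{-\beta'N}$, every target $u$ in Definition 4.4 is within $\sqrt r/n$ of the projected sum of at most $k/2$ pairs. The component of that sum along $\lambda$ is at most $kHt/2$ in absolute value. Thus $y$ is $t$-flexible.

Choose $H$ large in terms of $C_1$, $\beta'$ and $C_4$. Since $|\Gamma|$ is fixed and $m\ge\log n$, the two failure probabilities sum to at most $e^{-(C_4+1)m}$ for large $n$. □

### 4.4 From Constrained Optima to Stable Points

Put $s=\lceil8\sqrt r(H+1)k\rceil$. Both $k$ and $s$ are $\Theta(\log n)$, with constants depending only on $r$, while $t_0n\ge\Lambda^2\log n$. So once $\Lambda$ exceeds a constant depending only on $r$, we have
$$\frac{\Lambda s+1}n\le\frac{t_0}2,\qquad\frac{\Lambda(s^2+k^2)+r}n\le kt_0.\tag{6}$$
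This is the lower bound on $\Lambda$ announced earlier.

Call $x$ *locally efficient* if no point within Hamming distance $s+k$ of $x$ is strictly better in every coordinate of $F$.

**Lemma 4.6.** *Assume (E1)–(E3), and let $x$ be locally efficient. Then there are $\lambda\in\mathcal N$, a scale $t\in[t_0,1/2]$, and a set $D$ with $|D|\le s$, such that $y=x\oplus D$ is $t$-stable for $\lambda$ and*
$$W(y,t)\le(7A+3C_2)m_0,\qquad\sum_{i\in D}|g^\lambda_i(y)|\le st.$$

*Proof.* Write $v_i=v_i(x)$. Consider the linear program that looks for a fractional improvement using at most $s$ flips:
$$\text{maximize }T\quad\text{subject to}\quad\sum_iz_iv_i\ge T\mathbf 1,\quad\sum_iz_i\le s,\quad0\le z_i\le1 .$$
Let $(z,T)$ be an optimal vertex. Then $T\ge0$, and at most $r$ of the $z_i$ are fractional.

Let $\lambda^*\ge0$ and $\theta\ge0$ be optimal dual multipliers for the first two groups of constraints. The entries of $\lambda^*$ sum to 1, and we rescale both multipliers so that $\|\lambda^*\|=1$. Complementary slackness gives
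$$z_i>0\Rightarrow\langle\lambda^*,v_i\rangle\ge\theta,\qquad z_i<1\Rightarrow\langle\lambda^*,v_i\rangle\le\theta,\tag{7}$$
$$s\theta\le\sum_iz_i\langle\lambda^*,v_i\rangle=T\|\lambda^*\|_1\le\sqrt r\,T.\tag{8}$$

Let $D=\{i:z_i=1\}$ and $y=x\oplus D$, and choose $\lambda\in\mathcal N$ within $n^{-2}$ of $\lambda^*$. By (E1) and (6), the number $\langle\lambda,v_i(y)\rangle$ is within $t_0/2$ of $-\langle\lambda^*,v_i\rangle$ for $i\in D$, and within $t_0/2$ of $\langle\lambda^*,v_i\rangle$ for $i\notin D$. So (7) shows that
$$y\text{ is }\tau\text{-stable for }\lambda\text{ at every scale }\tau\ge\max\{t_0,2\theta\}.\tag{9}$$

Let $t\ge t_0$ be the least scale at which $y$ is $t$-flexible for $\lambda$. Then $t\le2t_1\le1/2$.

Rounding $z$ down discards the vector $u=\sum_{0<z_i<1}z_iv_i$. We have $\|u\|\le rV$, and (7) gives $|\langle\lambda,u\rangle|\le r(\theta+1/n)$. Let $E$ be the set that flexibility provides for the projection of $u$ onto $\lambda^\perp$. Applying (2) twice, and then (6), we get
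$$\Big\|F(y\oplus E)-F(x)-\sum_iz_iv_i\Big\|\le r\Big(\theta+\frac1n\Big)+Hkt+\frac{\Lambda(s^2+k^2)}n\le r\theta+(H+1)kt .$$

The point $y\oplus E$ is within distance $s+k$ of $x$, and every coordinate of $\sum_iz_iv_i$ is at least $T$. Since $x$ is locally efficient,
$$T\le r\theta+(H+1)kt.$$
By (8) we have $r\theta\le r^{3/2}T/s\le T/2$. Hence $T\le2(H+1)kt$, and the choice of $s$ yields
$$\sqrt r\,T\le st/4,\qquad\theta\le t/4.$$
So $y$ is $t$-stable, by (9). Also, by (7) and (8),
$$\sum_{i\in D}|g_i^\lambda(y)|\le\sqrt r\,T+st_0/2\le st.$$

It remains to bound the crowding. If $t=t_0$, then (E2) and (1) give $W(y,t)\le7Am_0$. If $t>t_0$, then $y$ is $(t/2)$-stable by (9), and it is not $(t/2)$-flexible by the choice of $t$. In that case (E3) gives $W(y,t)\le3W(y,t/2)\le3C_2m_0$. □

### 4.5 Proof of the Main Theorem

The linear program, the types and the subset sums appear only in the analysis. The algorithm repeats the trial in Figure 2 and collects the outputs.

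> 1. Pick $\lambda\in\mathcal N$ and a scale $t\in[t_0,1/2]$ uniformly at random.
> 2. Let $y\leftarrow$ `Guess`$(g^\lambda,t)$.
> 3. Flip each $y_i$ independently with probability $1/(2+(g_i^\lambda(y)/t)^2)$, and output the result.

*Figure 2: One trial of the algorithm for several polynomials.*

**Lemma 4.7.** *Assume (E1)–(E3). A trial outputs each locally efficient point with probability at least $n^{-O(\Lambda^2)}$.*

*Proof.* Let $x$ be locally efficient, and take $\lambda,t,D,y$ from Lemma 4.6. Step 1 picks $\lambda$ and $t$ with probability at least $n^{-3r-1}$. By (E2) and Lemma 3.3, Step 2 then returns $y$ with probability at least $e^{-O(m_0)}$.

Put $a_i=g_i^\lambda(y)/t$. Step 3 flips exactly the set $D$ with probability $e^{-L}$, where
$$L\le\sum_{i\in D}\log(2+a_i^2)+\sum_{i\notin D}\frac1{1+a_i^2}\le\sum_{i\in D}(1+2|a_i|)+W(y,t)\le3s+W(y,t)=O(m_0).$$
Since $m_0=O(\Lambda^2\log n)$, the lemma follows. □

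As in Theorem 3.5, $n^{O(\Lambda^2)}=n^{O(1/\sigma^2)}$ trials produce a list that contains every locally efficient point, except with probability $4^{-n}$. Each trial takes time $n^{O(d)}$.

*Proof of Theorem 1.6.* Every Pareto optimal point is locally efficient, so it is on the list. Every other point is dominated by a Pareto optimal one. Deleting the dominated points of the list therefore leaves exactly the Pareto set. □

*Proof of Theorem 1.5.* For each of the $2^K$ sign vectors $\varepsilon$, build the list for the $r=K+1$ polynomials
$$\tilde p_0,\ \varepsilon_1\tilde p_1,\ \dots,\ \varepsilon_K\tilde p_K.$$
Gaussian noise is symmetric, so (E1)–(E3) hold for all $\varepsilon$ with probability $1-O(n^{-2})$. Return the best feasible point in the union of the lists, or report infeasibility if there is none. The lists do not depend on the bounds $l_j,u_j$.

Suppose the program has an optimum $x$. For each $j$, at least one of the two bounds, possibly infinite, is at distance at least $\frac12n^{d-1}\log^2n$ from $\tilde p_j(x)$. Put $\varepsilon_j=1$ if the upper bound is that far away, and $\varepsilon_j=-1$ otherwise.

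By (E1), any $s+k$ flips change $\tilde p_j$ by at most $\sigma n^{d-1}(s+k)V=o(n^{d-1}\log^2n)$. So a point within distance $s+k$ of $x$ that increases every $\varepsilon_j\tilde p_j$ is feasible. Since $x$ is optimum, such a point cannot also increase $\tilde p_0$. Thus $x$ is locally efficient for this $\varepsilon$, and it appears on the list. □

## 5 Applications

### 5.1 Cuts, Subgraphs and Satisfiability

*Proof of Theorem 1.1.* Let $p$ be a smooth polynomial of degree $d$. We first show how to maximize $\tilde p(x)=p(x)+n^{d-1}\sum_i\theta_ix_i$ on every slice $\sum_ix_i=k$ at once. The slices $k=0$ and $k=n$ are single points.

The functions $g_i=\partial_i\tilde p/(\sigma n^{d-1})$ form a system with $\Lambda=O(1/\sigma)$ and noise uniform in $[-1,1]$. Let $x$ be optimum on a slice with $0<k<n$. If $x_i=1$ and $x_j=0$, swapping them does not help, so $g_j(x)\le g_i(x)+\Lambda/n$.

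Let $\mu$ be $\min\{g_i(x):x_i=1\}$, rounded down to a multiple of $1/n$. Since $(\Lambda+1)/n\le t_0$, the point $x$ is $t_0$-stable for the system $(g_i-\mu)$. There are $O(\Lambda n)$ possible values of $\mu$. We apply Theorem 3.5 to each of them and keep the best point found on each slice.

MAX-CUT, BISECTION, SEPARATOR and MAX-$d$-SAT all optimize a smooth polynomial over a union of slices [AKK99], so they are covered directly. For minimization we negate the objective.

For DENSE-$k$-SUBGRAPH the perturbation adds $(k-1)\sum_i\theta_ix_i$ on the relevant slice. This has the form above, with $\sigma$ replaced by $\sigma(k-1)/n=\Omega(\sigma)$.

For MAX-DICUT the perturbation adds
$$\sum_{i,j}(\theta_i-\theta_j)x_i(1-x_j)=n\sum_i\theta_ix_i-\Big(\sum_j\theta_j\Big)\sum_ix_i .$$
The last term is constant on each slice, so it suffices to compare the optima of the slices. □

### 5.2 Nash Equilibria

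*Proof of Theorem 1.2.* Divide the payoff differences by $\sigma$. This gives a system $g$ of affine functions with $\Lambda=1/\sigma$ and noise of density at most 1. A profile $z\in[0,1]^n$ is an equilibrium exactly when $g_i(z)>0$ implies $z_i=1$ and $g_i(z)<0$ implies $z_i=0$. Assume the event of Theorem 3.5.

Let $z$ be an equilibrium and let $M=\{i:0<z_i<1\}$. Round the coordinates in $M$ independently, preserving their means. By Hoeffding's inequality, some outcome $x\in\{0,1\}^n$ satisfies
$$|g_i(x)-g_i(z)|\le u:=\Lambda\sqrt{|M|\log n}/n\qquad\text{for all }i .$$
Let $t$ be the least scale that is at least $\max\{t_0,u\}$. Then $x$ is $t$-stable, and $|g_i(x)|\le t$ for all $i\in M$. Regularity gives $|M|<Atn$.

If $t>t_0$, then $t<2u<2\Lambda\sqrt{At(\log n)/n}$. This implies $t<4A\Lambda^2(\log n)/n\le t_0$, a contradiction. So $t=t_0$. Hence $x$ is on the list of Theorem 3.5, and $M$ is a subset of the fewer than $Am_0$ indices with $|g_i(x)|\le t_0$.

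We try each listed $t_0$-stable point $x$ and each such subset $M$, which makes $n^{O(\Lambda^2)}$ cases. In each case we solve the linear equations $g_i(z)=0$ for $i\in M$, with $z=x$ outside $M$, and test whether the solution is an equilibrium. The right-hand sides have a joint density. So with probability 1, every singular system of this form is inconsistent, and nothing is missed. □

## 6 NP-Hardness Results

Three natural ways to weaken the perturbation in Theorem 1.5 all leave the problem hard.

**Theorem 6.1.** *Let $c=d=2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm solves the perturbed program exactly with high probability in any of the following settings.*

1. *$K=0$ and $\sigma=n^{-\alpha}$, for a fixed $\alpha>0$.*
2. *$K=0$, and independent standard Gaussians are added to the quadratic coefficients instead of the linear ones.*
3. *$K=1$, and only the objective is perturbed.*

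*Proof.* Take a graph with $N$ vertices and maximum cut OPT. Replace each vertex by $b$ copies and each edge by a complete bipartite graph, so that $n=Nb$. The cut polynomial of the new graph is 2-smooth. It is multilinear in the fractions of copies placed on the right side, so its maximum is $b^2\,\mathrm{OPT}$.

With probability $1-o(1)$, the first perturbation changes every value by at most $n^{2-\alpha}$. The second changes every value by $O(n^{3/2})$, by a union bound over the cube. If $b$ is a sufficiently large polynomial in $N$, both quantities are below $b^2/3$. The perturbed optimum then determines OPT.

In the third setting, deciding feasibility of the unperturbed constraint "the cut has value at least $l$" is already NP-hard. □

## 7 Conclusion

One round of exhaustive sampling leaves an error of order $n^d$. We have seen that a little randomness in the linear terms lets later rounds correct earlier ones until no error remains, even in the presence of a fixed number of nonconvex constraints.

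Several questions are open. Our algorithms do not certify that their answer is optimum, and we do not know how to derandomize them. Section 3 works for all noise of bounded density, while Section 4 uses Gaussian noise; does Theorem 1.5 hold for uniform noise? The approximation scheme of [AKK99] allows polynomially many constraints, including equalities. How many constraints can be satisfied exactly, and how narrow can they be? Finally, our constants are enormous, and it would be interesting to know whether a branch-and-bound method achieves a similar guarantee.
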